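# Entropic estimation of discontinuous optimal transport maps: Beyond the semi-discrete case

Claude

*Autonomous unpublished manuscript*

#### Abstract

Pooladian, Divol and Niles-Weed proved that the entropic Brenier map estimates semi-discrete optimal transport maps with squared error $n^{-1/2}$ in every dimension. Their experiments suggested that it might do as well for other discontinuous maps. We show how far this guarantee extends. Let the source have a density bounded above and below on a convex body, and let the target be compactly supported. If the optimal map has a jump, then for every sample and every regularization parameter, the error of the entropic estimator is at least a constant times the $n$-point quantization error of the target. A $k$-dimensional target therefore forces error $n^{-2/k}$. This exponent is sharp for $k\ge4$. When $k$ independent uniform coordinates are appended to any semi-discrete problem with at least two atoms, the suitably tuned two-sample estimator has risk at most $n^{-\min\{1/2,\,2/k\}}$, up to logarithms. The minimax rate in this family is $n^{-1/2}$ for every $k$. Thus, in this family, the entropic estimator is optimal up to logarithms for $k\le4$, and polynomially suboptimal under every tuning for $k\ge5$.

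# 1 Introduction

Let $P$ and $Q$ be probability measures on $\mathbb R^d$, with $P$ absolutely continuous. The quadratic optimal transport map from $P$ to $Q$ is the gradient $T_0=\nabla\varphi_0$ of a convex function [Bre91]. We wish to estimate $T_0$ from independent samples of size $n$ from each measure, with loss $\|\hat T-T_0\|_{L^2(P)}^2$.

Much of the theory for this problem concerns Lipschitz maps [HR21, MBNWW24, PNW21]. This excludes every target with disconnected support when the support of $P$ is convex. Pooladian, Divol and Niles-Weed [PDNW23] treated the case where $Q$ is finitely supported. They proved that the entropic estimator $\hat T_\varepsilon$ attains the minimax rate $n^{-1/2}$, while the 1-Nearest-Neighbor (1NN) estimator can have risk at least $n^{-1/d}$.

They also reported encouraging simulations for a discontinuous map with a non-discrete target. The accompanying talk closes by asking whether the entropic map can adapt to other forms of structure. The simplest test cases are
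$$x\mapsto(2\operatorname{sign}(x_1),x_2,\dots,x_d)\qquad\text{and}\qquad x\mapsto x+2\operatorname{sign}(x_1)e_1, \tag{1}$$
with $P$ uniform on a centered cube or ball. Both maps have a single flat discontinuity and are affine on either side of it.

We show that the entropic estimator cannot exploit this simplicity. A jump can only be resolved with a small $\varepsilon$, and a small $\varepsilon$ forces the values of the estimator to lie close to the target sample. The estimator must then pay for approximating $Q$ by $n$ points. The harder part of this paper shows that, for a class containing the first map in (1) on the cube, this is the whole cost once $Q$ has dimension at least four.

#### Main Contributions

Throughout, $P$ has a density bounded above and below on a convex body, and $Q$ is compactly supported.

1. If $T_0$ has a jump, the loss of $\hat T_\varepsilon$ is bounded below by the $n$-point quantization error of $Q$, up to a constant (Theorem 3.2). The bound is deterministic and holds at each such pair $(P,Q)$, for all $\varepsilon$ and all dual vectors.

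2. For the product of any semi-discrete problem with at least two atoms and the identity on $[0,1]^k$, we prove (Theorem 3.5) that a suitable $\varepsilon$ gives
$$\mathbb E\|\hat T_\varepsilon-T_0\|^2_{L^2(P)}\lesssim n^{-\min\{1/2,\,2/k\}}(\log n)^{C}.$$
This matches the lower bound for $k\ge4$, and the minimax rate for $k\le4$, up to logarithms.

3. The upper bound rests on estimates for the two-sample entropic potentials when $\sqrt\varepsilon$ can be within a logarithmic factor of the spacing of the sample. These are a uniform gradient bound, a one-observation stability bound, and a bound on the bias (Propositions B.1, C.1 and D.1).

4. The 1NN estimator has risk at least of order $n^{-1/d}$ at every map with a jump (Proposition 4.2). This explains why the entropic estimator can outperform it while still suffering from the curse of dimensionality.

#### Notation

We write $B(x;r)$ for a Euclidean ball, $|\cdot|$ for the Euclidean norm or the volume of a set, and $[J]=\{1,\dots,J\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants independent of $n$, $\varepsilon$ and the sample. For $\theta\in\mathbb R^J$, let $\operatorname{osc}\theta=\max_a\theta_a-\min_a\theta_a$. The $\infty$-Wasserstein distance between measures of equal mass is $W_\infty$.

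# 2 Background on optimal transport

#### 2.1 The semi-discrete case

If $Q=\sum_{a\in[J]}q_a\delta_{y_a}$, there is a vector $\psi\in\mathbb R^J$ such that $T_0(x)=y_a$ on the Laguerre cell where $a$ maximizes $\langle x,y_a\rangle-\psi_a$ [AHA98]. This cell has $P$-mass $q_a$.

#### 2.2 The entropic estimator

Given two samples and a cost matrix $(c_{ij})$, the entropic plan is the unique minimizer in
$$V=\min_\pi\ \sum_{i,j}\pi_{ij}\big(c_{ij}+\varepsilon\log(n^2\pi_{ij})\big), \tag{2}$$
over nonnegative matrices whose rows and columns sum to $1/n$. It has the form $\pi_{ij}=n^{-2}e^{(f_i+g_j-c_{ij})/\varepsilon}$, and $V=\frac1n\sum_i(f_i+g_i)$. Adding a function of $i$ or of $j$ to the cost does not change $\pi$.

We use half the squared distance as the cost. If $Y_1,\dots,Y_n$ is the target sample, the entropic estimator [PNW21] is the map
$$T(x)=\frac{\sum_{j=1}^n Y_j\,e^{(\langle x,Y_j\rangle-\psi_j)/\varepsilon}}{\sum_{j=1}^n e^{(\langle x,Y_j\rangle-\psi_j)/\varepsilon}} \tag{3}$$
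with $\psi_j=|Y_j|^2/2-g_j$. We denote it by $\hat T_\varepsilon$.

#### 2.3 Related work

Kato and Wang [KW26] recently obtained the rate $n^{-2/d}$ for $\hat T_\varepsilon$ when $d>4$ and $\varphi_0$ is smooth and strongly convex. For possibly discontinuous maps, Cazelles, Pauwels and Portales [CPP26] bound the $L^1$ error of the $\varepsilon\to0$ limit by $n^{-1/(4d)}$ when $d>2$. Adaptation to the dimension of the simpler measure is known for transport costs [HSM22, GH23] and for entropic quantities with constants depending on $\varepsilon$ [Str23]. Fast rates for empirical potentials in regular settings appear in [GSMS26]. These results do not give the rate for the maps in (1).

A quantization barrier for maps with finitely many values appears in [MCMB26]. It does not apply to (3), which has a continuum of values. Our lower bound shows that a jump restores the barrier. It uses the covariance formula for the derivative of (3) [CP23], and it extends the order-$\varepsilon$ bias computed in [PDNW23, Example 3.5].

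The upper bound adapts several known ideas:

- the linearization of random matching [CLPS14, AST19];
- harmonic approximation of transport plans [GHO21], developed for entropic transport in [GK25];
- Stampacchia's truncation method [Sta65];
- the combination of variance inequalities and elliptic estimates used in stochastic homogenization [GO11].

We prove the versions that we need.

# 3 Statistical performance of the entropic estimator beyond the semi-discrete setting

We keep the assumption on the source from [PDNW23].

**(A)** The support of $P$ is a convex body $\Omega\subseteq B(0;R)$, on which its density lies between two positive constants. The support of $Q$ lies in $B(0;R)$.

The next condition says that $T_0$ has a jump.

**(J)** There are a unit vector $e$, a compact set $\Omega'\subset\operatorname{int}\Omega$ and $c_0>0$ such that, for all small $t>0$,
$$\int_{\Omega'}|T_0(x+te)-T_0(x)|^2\,dx\ge c_0t .$$

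**Lemma 3.1.** *Under (A), condition (J) holds whenever the support of $Q$ is disconnected.*

*Proof.* Split the support into two nonempty compact sets at distance $\Delta>0$, and let $E$ be the preimage of one of them under $T_0$. The function $\mathbf 1_E$ is not a.e. constant on the connected set $\operatorname{int}\Omega$. Hence $\int\mathbf 1_E\,\partial_e\chi\neq0$ for some direction $e$ and test function $\chi$.

Since $t^{-1}\int(\mathbf 1_E(x+te)-\mathbf 1_E(x))\chi(x)\,dx\to-\int\mathbf 1_E\,\partial_e\chi$, the two indicators differ on a subset of $\operatorname{supp}\chi$ of volume $\gtrsim t$. Almost everywhere on that set, $|T_0(x+te)-T_0(x)|\ge\Delta$. ∎

#### 3.1 A lower bound at every jump

**Theorem 3.2.** *Assume (A) and (J). There is $c=c(P,Q)>0$ such that, for all $n$, all points $Y_1,\dots,Y_n\in B(0;R)$, all $\psi\in\mathbb R^n$ and all $\varepsilon>0$, the map (3) satisfies*
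$$\|T-T_0\|^2_{L^2(P)}\ge c\Big(\min\{\varepsilon,1\}+\int\min_j|y-Y_j|^2\,dQ(y)\Big).$$
*In particular, suppose that $Q$ dominates a nonzero measure giving mass $\lesssim r^k$ to every ball of radius $r$. Then, for every sample,*
$$\inf_{\varepsilon>0}\|\hat T_\varepsilon-T_0\|^2_{L^2(P)}\gtrsim n^{-2/k}.$$

*Proof.* Let $\mathcal E=\|T-T_0\|^2_{L^2(P)}$. The weights in (3) define a distribution on the points $Y_j$ with mean $T(x)$. Let $\Sigma(x)$ be its covariance. Then $DT=\Sigma/\varepsilon$, so the divergence theorem gives
$$\int_\Omega\operatorname{tr}\Sigma\,dx=\varepsilon\int_\Omega\operatorname{div}T\,dx\le\varepsilon R\,\mathcal H^{d-1}(\partial\Omega). \tag{4}$$
The weighted mean of $|T_0(x)-Y_j|^2$ equals $|T_0(x)-T(x)|^2+\operatorname{tr}\Sigma(x)$. Bound the minimum by this mean, and also by $4R^2$. This gives
$$\int\min_j|y-Y_j|^2\,dQ(y)\le\mathcal E+C\min\{\varepsilon,1\}. \tag{5}$$

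Next, $\|\Sigma\|_{\rm op}\le R^2$ and (4) imply $\int_\Omega\|DT\|_{\rm op}^2\lesssim1/\varepsilon$. By (J) and the triangle inequality, for small $t$,
$$c_0t\le C\mathcal E+3\int_{\Omega'}|T(x+te)-T(x)|^2dx\le C\mathcal E+Ct^2/\varepsilon .$$
Taking $t$ to be a small multiple of $\min\{\varepsilon,1\}$ yields $\mathcal E\gtrsim\min\{\varepsilon,1\}$. Together with (5), this proves the first claim.

For the second, $n$ balls of radius $c'n^{-1/k}$ cover at most half of the mass of the dominated measure when $c'$ is small. ∎

*Remark 3.3.* The theorem covers data-dependent choices of $\varepsilon$, early stopping of Sinkhorn's algorithm, and exact knowledge of $P$. None of these changes the form (3).

*Remark 3.4.* For the two maps in (1), the bound is $n^{-2/(d-1)}$ and $n^{-2/d}$ respectively. In general, a risk of order $n^{-1/2}$ at a map with a jump forces the $n$-point quantization error of $Q$ to be $O(n^{-1/2})$. The quantization dimension of $Q$ is then at most four.

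#### 3.2 A matching upper bound

We now append continuous coordinates to a semi-discrete problem.

**(B)** The pair $(P^\circ,Q^\circ)$ on $\mathbb R^m$ satisfies (A), and $Q^\circ=\sum_{a\in[J]}q_a\delta_{y_a}$ has $J\ge2$ distinct atoms with $q_a\ge q_{\min}>0$. For some $k\ge1$,
$$P=P^\circ\otimes\mathrm{Unif}(K),\qquad Q=Q^\circ\otimes\mathrm{Unif}(K),\qquad K=[0,1]^k .$$

Here $d=m+k$ and $T_0(s,x)=(T^\circ(s),x)$, where $T^\circ$ is the semi-discrete map. The target is supported on $J$ parallel sheets $\{y_a\}\times K$. The estimator receives only the two samples in $\mathbb R^d$. Up to translation and dilation, (B) includes the first map in (1) on the cube, with $k=d-1$.

**Theorem 3.5.** *Assume (B), and let $\kappa=\max\{k,4\}$. There are $\beta_0$ and $C_0$, depending only on $k$, such that the following holds. For fixed $\beta\ge\beta_0$, $\varepsilon=n^{-2/\kappa}(\log n)^\beta$ and $n$ large enough,*
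$$\mathbb E\|\hat T_\varepsilon-T_0\|^2_{L^2(P)}\lesssim\varepsilon\,(\log n)^{C_0}.$$
*The hidden constant and the threshold on $n$ depend only on $P^\circ$, the atoms, $q_{\min}$, $k$ and $\beta$.*

Under (B), Lemma 3.1 applies and $Q(B(y;r))\lesssim r^k$. The two theorems therefore determine the exponent at each fixed pair.

**Corollary 3.6.** *Assume (B) with $k\ge4$. For $n$ large enough,*
$$n^{-2/k}\lesssim\inf_{\varepsilon>0}\mathbb E\|\hat T_\varepsilon-T_0\|^2_{L^2(P)}\lesssim n^{-2/k}(\log n)^{\beta_0+C_0}.$$

#### Proof sketch of Theorem 3.5

The estimator has one potential $u_a$ on $K$ for each sheet. Its error in the continuous coordinates is governed by $|\nabla u_a|^2$. The displacement of a jump is governed by $|u_a-u_b|$, which enters the loss *linearly*. A gradient bound of order $\sqrt\varepsilon$ and Poincaré's inequality would therefore only give risk $\sqrt\varepsilon$. We need the potentials themselves to precision $\varepsilon$.

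Up to logarithms, the steps are as follows.

1. A regularity argument gives $\|\nabla u_a\|_\infty\lesssim\sqrt\varepsilon$ (Appendices B and F). The plan then connects all nearby sample points on a sheet with comparable weights.

2. This connectivity shows that replacing one observation changes a locally averaged potential by $\varepsilon/\sqrt n$ in $L^2$, modulo a constant. The Efron–Stein inequality bounds the fluctuations by $\varepsilon$ (Appendix C).

3. Differentiating the optimal value with respect to one observation shows that the mean potential nearly solves a Poisson equation (Appendix D).

4. Testing these equations against their solutions, and summing over sheets, controls the means and the remaining constants (Appendix E).

# 4 Comparing against other estimators

#### 4.1 The minimax rate does not depend on $k$

**Proposition 4.1.** *Fix $P^\circ$, the atoms, $k$ and $q_{\min}<1/J$ in (B), and let the weights vary subject to $q_a\ge q_{\min}$. The minimax risk over this family is of order $n^{-1/2}$.*

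*Proof.* For the upper bound, apply [PDNW23, Theorem 3.1] to the first $m$ coordinates and use the identity on the others. That theorem gives risk $\lesssim n^{-1/2}$ for $(P^\circ,Q^\circ)$ when $\varepsilon\asymp n^{-1/2}$.

For the lower bound, follow their two-point argument. Compare uniform weights with the weights obtained by moving mass $cn^{-1/2}$ from $y_1$ to $y_2$. The Kullback–Leibler divergence between the two experiments is $O(c^2)$. The maps select different atoms on a set of $P$-measure at least $cn^{-1/2}$. Le Cam's lemma concludes the proof. ∎

Thus $\hat T_\varepsilon$ is minimax optimal over this family up to logarithms exactly when $k\le4$.

#### 4.2 The 1NN estimator is slow at every jump

The 1NN estimator [MBNWW24] is constant on the Voronoi cells of the source sample. The following bound extends [PDNW23, Proposition 4.2] from one example to all maps with a jump.

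**Proposition 4.2.** *Under (A) and (J), for $n$ large enough, $\mathbb E\|\hat T_{\rm 1NN}-T_0\|^2_{L^2(P)}\gtrsim n^{-1/d}$.*

*Proof.* Let $t=n^{-1/d}$ and $x\in\Omega'$. With probability bounded below, $B(x;t)$ contains one source observation and $B(x;4t)$ contains no other. On this event $\hat T_{\rm 1NN}(x)=\hat T_{\rm 1NN}(x+te)$. The squared errors at these two points then sum to at least $\frac12|T_0(x+te)-T_0(x)|^2$. Take expectations, integrate over $\Omega'$ and use (J). ∎

For the first map in (1) on the cube with $d=10$, the 1NN risk is at least of order $n^{-1/10}$. The best entropic risk is $n^{-2/9}$ up to logarithms. An estimator that uses the product structure attains $n^{-1/2}$.

# 5 Conclusion

Under (A), the entropic estimator can reach the rate $n^{-1/2}$ at a map with a jump only if the target has quantization dimension at most four. The product models show that this threshold cannot be lowered, up to logarithms. Two questions remain open here: whether the logarithms can be removed, and whether the upper bound extends to other piecewise smooth maps, including the second map in (1).

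# A Preliminaries for Theorem 3.5

From now on, assume (B), let $\beta\ge2$, and take $n$ large. Put $L=\log n$ and $h=\sqrt\varepsilon$. We write $A\preceq B$ if $A\lesssim L^cB$ for an exponent $c$ depending only on $k$, and in particular not on $\beta$. Note that $\sqrt{L/n}\le\varepsilon$ and $nh^k\ge L$.

#### A.1 Laguerre cells

With $\psi$ the dual vector of $(P^\circ,Q^\circ)$, set
$$\gamma_a(s)=\max_b\{\langle s,y_b\rangle-\psi_b\}-(\langle s,y_a\rangle-\psi_a)\ge0 .$$
Let $a(s)$ be the index with $\gamma_{a(s)}(s)=0$, which is a.e. unique. Define $\Lambda_a=\{s:a(s)=a\}$ and $\operatorname{gap}(s)=\min_{b\ne a(s)}\gamma_b(s)$. For a nonempty proper subset $I\subset[J]$, let
$$E(I,t)=\{s:\ a(s)\notin I,\ \min_{b\in I}\gamma_b(s)\le t\}.$$

**Lemma A.1.** *We have $P^\circ(\operatorname{gap}\le t)\lesssim t$ for $t>0$, and $P^\circ(E(I,t))\gtrsim t$ for $0<t\le1$.*

*Proof.* The first set lies in finitely many slabs of width $O(t)$.

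For the second, the function $F=\min_{b\in I}\gamma_b-\min_{b\notin I}\gamma_b$ is $2R$-Lipschitz. Both $\{F\le0\}$ and $\{F>0\}$ have mass at least $q_{\min}$. The $L^1$ Poincaré inequality on the convex support, applied to $\min\{F_+,t\}$, gives
$$t\min\{P^\circ(F\le0),P^\circ(F\ge t)\}\lesssim P^\circ(0<F<t).$$
Either $P^\circ(0<F<t)\ge q_{\min}/2$ or $P^\circ(F\ge t)\ge q_{\min}/2$. In both cases the set $\{0<F<t\}\subset E(I,t)$ has mass $\gtrsim t$. ∎

#### A.2 The potentials

Write the observations as $(S_i,X_i)$ and $(y_{A_j},Z_j)$. In (2) we use the equivalent cost
$$c_{ij}=\gamma_{A_j}(S_i)+\tfrac12|X_i-Z_j|^2 .$$
Define
$$g_a(z)=-\varepsilon\log\frac1n\sum_ie^{(f_i-\gamma_a(S_i)-|X_i-z|^2/2)/\varepsilon},\qquad u_a(x)=\varepsilon\log\frac1n\sum_{j:A_j=a}e^{(g_j-|x-Z_j|^2/2)/\varepsilon}. \tag{6}$$
Then $g_j=g_{A_j}(Z_j)$, and $g_a$ is $\sqrt k$-Lipschitz on $K$. We use $u_a$ only when every sheet contains an observation. In that case $|x|^2/2+u_a$ is convex with gradient in $K$, and
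$$\hat T_\varepsilon(s,x)=\sum_aw_a(s,x)\big(y_a,\ x+\nabla u_a(x)\big),\qquad w_a(s,x)=\frac{e^{(u_a(x)-\gamma_a(s))/\varepsilon}}{\sum_be^{(u_b(x)-\gamma_b(s))/\varepsilon}} .$$
Write $u=(u_a)_{a\in[J]}$. Since $w_b\le e^{(\operatorname{osc}u(x)-\gamma_b(s))/\varepsilon}$, we have
$$w_b(s,x)\ge n^{-2}\ \Longrightarrow\ \gamma_b(s)\le\operatorname{osc}u(x)+2\varepsilon L. \tag{7}$$
By Lemma A.1, it follows that
$$\|\hat T_\varepsilon-T_0\|^2_{L^2(P)}\lesssim\varepsilon L+\max_a\sup_K|\nabla u_a|^2+\int_K\operatorname{osc}u(x)\,dx. \tag{8}$$

We also use the kernel
$$p_i(a,z)=w_a(S_i,X_i)\,e^{(g_a(z)-u_a(X_i)-|X_i-z|^2/2)/\varepsilon}. \tag{9}$$
It satisfies $\pi_{ij}=n^{-2}p_i(A_j,Z_j)$, $\frac1n\sum_ip_i(a,z)=1$ and $\nabla g_a(z)=\frac1n\sum_ip_i(a,z)(z-X_i)$.

Define the measures on $K$
$$\mu_a=\sum_{i,\ j:A_j=a}\pi_{ij}\delta_{X_i},\qquad\mu_a^0=\frac1n\sum_{i:S_i\in\Lambda_a}\delta_{X_i},\qquad\nu_a=\frac1n\sum_{j:A_j=a}\delta_{Z_j}.$$
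Their masses are denoted $\hat q_a$, $\hat p_a$ and $\hat q_a$ respectively. Finally, let
$$\mathrm{mis}=\frac1n\sum_i\big(1-w_{a(S_i)}(S_i,X_i)\big),\qquad\Gamma=\frac1n\sum_{i,b}w_b(S_i,X_i)\gamma_b(S_i).$$

#### A.3 The good event

Let $P_n$ and $Q_n$ be the empirical measures, and put $\varsigma(r)=\sqrt{L/(nr^k)}$. Let $\mathcal G$ be the event on which the following hold, with $C$ a large constant.

- For every set $E$ of the form $\Lambda_a$, $\{\operatorname{gap}\le t\}$ or $E(I,t)$, we have $|P_n(E\times K)-P^\circ(E)|\le C\varepsilon$. Also $|\hat q_a-q_a|\le C\varepsilon$.

- For every dyadic cube $B\subset K$ with side $r$ and $nr^k\ge L$,
$$\big|P_n(E\times B)/|B|-P^\circ(E)\big|\le C\varsigma(r),\qquad\big|\nu_a(B)/|B|-q_a\big|\le C\varsigma(r).$$
Here $E$ is any $\Lambda_a$, or any $\{\operatorname{gap}\le2^{-l}\}$ with $l$ an integer in $[0,\log_2n]$.

The sets in the first condition are Boolean combinations of boundedly many half-spaces. The Vapnik–Chervonenkis and Bernstein inequalities therefore give $\mathbb P(\mathcal G^c)\le n^{-10}$. Note that $\varsigma(r)\le h/r$ for $h\le r\le1$.

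**Lemma A.2.** *Let $\mu$ be a measure on $K$ with $\mu(K)\ge q_{\min}/2$, and let $\lambda\ge h$. If $|\mu(B)/|B|-\mu(K)|\le\lambda/r$ for all dyadic cubes $B$ of side $r\ge h$, then $W_\infty(\mu,\mu(K)\,dx)\lesssim\lambda L$.*

*Proof.* By [GTS15, Lemma 2.2], a density $\varrho$ on the unit cube with mass $\bar\varrho$ is within $W_\infty$ distance $C_k\|\varrho-\bar\varrho\|_\infty/\bar\varrho$ of the constant density.

For $r\ge C\lambda$, the histogram of $\mu$ at side $r$ has density at least $q_{\min}/4$. Applying the cited bound in each cube shows that the histograms at sides $r$ and $r/2$ are within distance $O(\lambda)$. Sum over the $O(L)$ levels and add the diameter of the last cubes. ∎

**Lemma A.3.** *On $\mathcal G$, we have $\Gamma\le V\preceq\varepsilon$ and $\mathrm{mis}\lesssim\varepsilon+\sqrt\Gamma$. Moreover, for every $\theta\in\mathbb R^J$,*
$$\min\{1,\operatorname{osc}\theta\}\lesssim\mathrm{mis}+\varepsilon+\frac1n\#\{i:\operatorname{gap}(S_i)\le\operatorname{osc}(u(X_i)-\theta)\}. \tag{10}$$

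*Proof.* Lemma A.2 gives $W_\infty(\mu_a^0/\hat p_a,\nu_a/\hat q_a)\lesssim hL$. Use these couplings for mass $\min\{\hat p_a,\hat q_a\}$ on each sheet, and couple the remaining mass $O(\varepsilon)$ arbitrarily. The entropy term in (2) always lies in $[0,\varepsilon L]$. Hence $\Gamma\le V\lesssim\varepsilon L^2$.

For any $t>0$, we have $\mathrm{mis}\le P_n(\operatorname{gap}\le t)+\Gamma/t\lesssim t+\varepsilon+\Gamma/t$. Optimizing in $t$ gives the second claim.

For (10), assume $\operatorname{osc}\theta>0$ and put $\tau=\min\{1,\operatorname{osc}\theta/(4J)\}$. There is a nonempty proper set $I$ such that $\theta_b\ge\theta_c+4\tau$ for all $b\in I$ and $c\notin I$.

Suppose that $S_i\in E(I,\tau)$ and that $i$ is not counted in (10). Then $\operatorname{osc}(u(X_i)-\theta)<\operatorname{gap}(S_i)\le\tau$. Some $b\in I$ therefore satisfies $u_b(X_i)-\gamma_b(S_i)>u_{a(S_i)}(X_i)$, so $w_{a(S_i)}(S_i,X_i)\le1/2$.

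Thus $P_n(E(I,\tau)\times K)$ is at most $2\,\mathrm{mis}$ plus the last term of (10). Lemma A.1 completes the proof. ∎

# B Localization of the plan

**Proposition B.1.** *There is $c_1=c_1(k)$ such that, with $M=hL^{c_1}$, the following hold on $\mathcal G$, uniformly on $K$ and for all $a$:*
$$|\nabla u_a|,\ |\nabla g_a|\le M,\qquad|u_a-g_a|\le M^2,\qquad\operatorname{osc}u\le1.$$
*Furthermore, $p_i(a,z)\le n^{-10}$ whenever $z\in K$ and $|X_i-z|\ge M$.*

*Proof.* Let $M_0=\max_a\sup_K|\nabla u_a|$ and $D=\sup_K\operatorname{osc}u$. Apply (10) with $\theta=u(x_0)$, where $x_0$ attains $D$. This gives
$$\min\{1,D\}\preceq h+M_0. \tag{11}$$

*Step 1: a permutation inside the plan.* By Birkhoff's theorem, $n\pi$ is a convex combination of at most $n^2$ permutation matrices. Hence some permutation $\sigma$ satisfies $\pi_{i\sigma(i)}\ge n^{-3}$ for all $i$. Then $c_{i\sigma(i)}\le f_i+g_{\sigma(i)}+\varepsilon L$, so its average cost is at most $V+\varepsilon L\preceq\varepsilon$.

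Call $i$ misassigned if $A_{\sigma(i)}\neq a(S_i)$. By separating the indices with $\operatorname{gap}(S_i)\le h$, we see that the misassigned fraction is $\preceq h$. Also $w_{A_{\sigma(i)}}(S_i,X_i)\ge n^{-2}$. By (7), each misassigned index therefore has $\operatorname{gap}(S_i)\le D+2\varepsilon L$.

Let $\tilde\mu_a=\frac1n\sum_{i:A_{\sigma(i)}=a}\delta_{X_i}$ and $\lambda=h^{1/k}(h+M_0)^{1-1/k}$. For a dyadic cube $B$ of side $r\ge h$, the last two observations and (11) give
$$\frac{|\tilde\mu_a(B)-\mu_a^0(B)|}{|B|}\preceq\min\{hr^{-k},\,h+M_0\}+\varsigma(r)\lesssim\frac\lambda r .$$
By Lemma A.2, both $\tilde\mu_a$ and $\nu_a$ are within $W_\infty$ distance $\preceq\lambda$ of $\hat q_a\,dx$.

*Step 2: the gradient of $u_a$.* Put $\varphi_a=|\cdot|^2/2+u_a$, and let $j=\sigma(i)$ satisfy $A_j=a$. Write $\ell(x)=\langle x,Z_j\rangle+g_j-|Z_j|^2/2$. By (6), $\varphi_a\ge\ell-\varepsilon L$ everywhere. By (9) and $\pi_{ij}\ge n^{-3}$, we have $\varphi_a(X_i)\le\ell(X_i)+\varepsilon L$. Thus $Z_j$ is a $2\varepsilon L$-subgradient of $\varphi_a$ at $X_i$.

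Glue the matching $\sigma$ on sheet $a$ to the two $W_\infty$ couplings of Step 1. This verifies the hypothesis of Lemma F.1 with some $\rho$ satisfying $h\le\rho\preceq\lambda$. Hence
$$h+M_0\preceq h^{1/k}(h+M_0)^{1-1/k},$$
and so $M_0\preceq h$. Now (11) gives $D\le1$.

*Step 3: the remaining bounds.* Given $z\in K$, Step 1 provides $i$ with $|X_i-z|\preceq h$ and $w_a(S_i,X_i)\ge n^{-2}$. Since $p_i(a,z)\le n$, equation (9) yields $g_a(z)-u_a(z)\preceq\varepsilon$.

For any index $l$, the exponent in (9) is therefore at most
$$\big(C\varepsilon L^{c}+M_0|X_l-z|-|X_l-z|^2/2\big)/\varepsilon .$$
This proves the bound on $p_l$ for $c_1$ large. The formula for $\nabla g_a$ then gives $\sup_K|\nabla g_a|\preceq h$. Finally,
$$u_a(x)\le\max_{z\in K}\{g_a(z)-|x-z|^2/2\}\le g_a(x)+\tfrac12\sup_K|\nabla g_a|^2 .$$
Enlarging $c_1$ completes the proof. ∎

Set $\beta_0=2c_1+5$ and assume $\beta\ge\beta_0$. Partition $K$ into dyadic *boxes* of side $\delta\asymp\varepsilon/M$, and let $N=n\delta^k$. Then
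$$N\ge L^2,\qquad\frac{\varepsilon}{\delta^2}\,n^{-2/\kappa}\lesssim\frac\varepsilon L. \tag{12}$$
On $\mathcal G$, each box contains $\asymp N$ observations from each sheet, and $g_a$ varies by $O(\varepsilon)$ on each box.

Since $|\nabla_z\log p_i|\le(M+|X_i-z|)/\varepsilon$, we have
$$p_i(a,z')\asymp p_i(a,z)\quad\text{if }|X_i-z|\le M\text{ and }|z-z'|\lesssim\delta. \tag{13}$$
Summing (13) over the observations in one box and using $\sum_j\pi_{ij}=1/n$ gives
$$p_i(a,z)\lesssim\delta^{-k}\mathbf 1\{|X_i-z|\le M\}+n^{-10}. \tag{14}$$

# C Stability under replacement of one observation

For a function $v$ on $K$, write $[v]=v-\int_Kv$. Unlabeled function norms are those of $L^2(K)$.

**Proposition C.1.** *Suppose that two data sets in $\mathcal G$ differ in one observation, and use primes for the second. Let $\mathcal J_a$ be the set of unchanged target indices on sheet $a$. There is $b_a\in\mathbb R$ such that*
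$$\sup_K|g'_a-g_a-b_a|\lesssim\varepsilon,\qquad\sum_{j\in\mathcal J_a}(g_j'-g_j-b_a)^2\lesssim\varepsilon^2 .$$
*Consequently, $\mathbb E\|[g_a]-\mathbb E[g_a]\|^2\lesssim\varepsilon^2$.*

*Proof.* Let $\alpha_i=f_i-f_i'$ and $\Delta_j=g_j'-g_j$. Let $\Phi$ be the projection onto an interval of length $\tau\in(0,\varepsilon]$.

*Step 1: an energy bound.* The two plans have the same row and column sums, so
$$\sum_{i,j}\big(\Phi(\Delta_j)-\Phi(\alpha_i)\big)(\pi'_{ij}-\pi_{ij})=0 .$$
The changed row or column contributes at most $2\tau/n$ in absolute value. Elsewhere $\pi'_{ij}=\pi_{ij}e^{(\Delta_j-\alpha_i)/\varepsilon}$. Since $|e^t-1|\ge\frac12\min\{1,|t|\}$, each such term is at least $\pi_{ij}(\Phi(\Delta_j)-\Phi(\alpha_i))^2/(2\varepsilon)$.

Put $F_j=\Phi(\Delta_j)$ and $\mathcal E_j=\sum_{i\text{ unchanged}}\pi_{ij}(F_j-\Phi(\alpha_i))^2$. We obtain
$$\sum_{j\in\mathcal J_a}\mathcal E_j\le4\varepsilon\tau/n .$$

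Let $j,j'\in\mathcal J_a$ lie in equal or adjacent boxes. By (12) and (14), the unchanged indices $i$ with $|X_i-Z_j|\le M$ carry at least half of column $j$. By (13), $\sum_{i\text{ unchanged}}\min\{\pi_{ij},\pi_{ij'}\}\gtrsim1/n$. Hence
$$(F_j-F_{j'})^2\lesssim n(\mathcal E_j+\mathcal E_{j'}).$$
Let $\bar F_B$ be the average of $F_j$ over the indices of $\mathcal J_a$ in box $B$, and let $B(j)$ be the box of $Z_j$. Summing over pairs gives
$$\sum_{j\in\mathcal J_a}(F_j-\bar F_{B(j)})^2\lesssim\varepsilon\tau,\qquad\sum_{B,B'\text{ adjacent}}(\bar F_B-\bar F_{B'})^2\lesssim\frac{\varepsilon\tau}N .$$

*Step 2: level sets.* Let $p=2\kappa/(\kappa-2)\in(2,4]$, so that $H^1(K)$ embeds in $L^p(K)$. The Poincaré–Sobolev inequality on the grid follows from the usual one by multilinear interpolation. It provides a constant $\bar F$ with
$$\Big(\delta^k\sum_B|\bar F_B-\bar F|^p\Big)^{2/p}\lesssim\delta^{k-2}\,\frac{\varepsilon\tau}N=\frac{\varepsilon\tau}{n\delta^2}.$$
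By Markov's inequality and (12),
$$\#\{j\in\mathcal J_a:|F_j-\bar F|\ge\tau/2\}\lesssim\frac\varepsilon\tau+\Big(\frac{\varepsilon\,n^{-2/\kappa}}{\delta^2\tau}\Big)^{p/2}\lesssim\frac\varepsilon\tau+\frac{\varepsilon^2}{L\tau^2}.$$

Let $b_a$ be a median of $(\Delta_j)_{j\in\mathcal J_a}$, and take the interval $[b_a,b_a+\tau]$. One of its endpoints is at distance at least $\tau/2$ from $\bar F$. Also, the set $\{F_j=b_a+\tau\}$ is no larger than $\{F_j=b_a\}$. The last display therefore bounds the size of the former set. The same argument applies below the median, so
$$\#\{j\in\mathcal J_a:|\Delta_j-b_a|\ge\tau\}\lesssim\frac\varepsilon\tau+\frac{\varepsilon^2}{L\tau^2}. \tag{15}$$

At $\tau=\varepsilon$, only $O(1)$ indices remain. Each box thus contains an index with $|\Delta_j-b_a|<\varepsilon$. Since $g_a'-g_a$ varies by $O(\varepsilon)$ on a box, the uniform bound follows. Integrating (15) gives
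$$\sum_{j\in\mathcal J_a}(\Delta_j-b_a)^2\lesssim\varepsilon^2+\int_0^\varepsilon\tau\min\Big\{n,\ \frac\varepsilon\tau+\frac{\varepsilon^2}{L\tau^2}\Big\}d\tau\lesssim\varepsilon^2 .$$

*Step 3: the variance.* On $\mathcal G$, let $G_a(x)$ be the average of $g_j$ over the observations on sheet $a$ in the box containing $x$. Then $|G_a-g_a|\lesssim\varepsilon$. Adding or removing one point changes such an average by $O(\varepsilon/N)$. Hence
$$\|G_a'-G_a-b_a\|^2\lesssim\frac1n\sum_{j\in\mathcal J_a}(\Delta_j-b_a)^2+\delta^k\frac{\varepsilon^2}{N^2}\lesssim\frac{\varepsilon^2}n .$$
Apply the Efron–Stein inequality to the bounded $L^2(K)$-valued variable $\mathbf 1_{\mathcal G}[G_a]$. Its variance is $\lesssim\varepsilon^2+n\,\mathbb P(\mathcal G^c)\lesssim\varepsilon^2$. Since $[g_a]$ is always bounded, the same estimate holds for $[g_a]$. ∎

# D The mean of the potentials

The measure $\mathbb E\mu_a$ has mass $q_a$ and a density $\bar\mu_a\le1$. Let $\omega_a$ be the mean-zero solution of the Neumann problem
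$$q_a\int_K\langle\nabla\xi,\nabla\omega_a\rangle=\int_K\xi\,(q_a-\bar\mu_a)\qquad\text{for all }\xi\in H^1(K). \tag{16}$$
It is bounded uniformly in $n$, by even reflection and the integrability of the Green function on the torus.

**Proposition D.1.** *We have $\|\mathbb E[g_a]-\omega_a\|\preceq\varepsilon$.*

*Proof.* Replace the first target observation by $(y_a,z)$, and mark the resulting objects with a superscript $z$. Let $W(z)=nV^z$ and $\bar W=\mathbb EW$.

*Step 1: $W$ approximates the potential.* The semi-dual form of (2) is
$$nV=\max_f\Big\{\sum_if_i+\sum_jg_{A_j}(Z_j)\Big\},$$
where $g$ is defined from $f$ by (6). Using each optimizer as a competitor in the other problem gives
$$g_a^z(z')-g_a^z(z)\le W(z')-W(z)\le g_a^{z'}(z')-g_a^{z'}(z).$$
If the original and both modified data sets lie in $\mathcal G$, Proposition C.1 shows that both bounds equal $g_a(z')-g_a(z)+O(\varepsilon)$.

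For uniform $z$, the modified data have the original law conditioned on $A_1=a$. They therefore leave $\mathcal G$ with probability $O(n^{-10})$. All these increments are bounded, so
$$\|[\bar W]-\mathbb E[g_a]\|\lesssim\varepsilon. \tag{17}$$

*Step 2: an equation for $\bar W$.* The minimizer in (2) is unique, so the envelope theorem gives $\nabla W(z)=n\sum_i\pi^z_{i1}(z-X_i)$. By exchangeability, for smooth $\xi$,
$$q_a\int_K\langle\nabla\xi,\nabla\bar W\rangle=\mathbb E\sum_{i,\ j:A_j=a}\pi_{ij}\langle\nabla\xi(Z_j),Z_j-X_i\rangle .$$
Replacing the inner product by $\xi(Z_j)-\xi(X_i)$ turns the right side into $\int\xi(q_a-\bar\mu_a)$. By Taylor's formula, the error is at most
$$\int_0^1\mathbb E\sum_{i,j}\pi_{ij}|Z_j-X_i|^2\,\big|D^2\xi(Z_j+t(X_i-Z_j))\big|\,dt .$$

On $\mathcal G$, use the deterministic bound (14) on $n^2\pi_{ij}$. The variables $X_i$ and $Z_j$ are independent and uniform, and the change of variables $(x,z)\mapsto(z+t(x-z),x-z)$ has unit Jacobian. The first term of (14) therefore contributes
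$$\lesssim\delta^{-k}M^{k+2}\|D^2\xi\|\preceq\varepsilon\|D^2\xi\|.$$

Off $\mathcal G$, use $\pi_{ij}\le1/n$. The point $Z_j+t(X_i-Z_j)$ has density at most $2^k$. By Cauchy–Schwarz, the bad event and the second term of (14) together contribute $O(n^{-4})\|D^2\xi\|$.

Comparing with (16), we obtain
$$\Big|\int_K\langle\nabla\xi,\nabla(\bar W-\omega_a)\rangle\Big|\preceq\varepsilon\|D^2\xi\| .$$
Take $\xi$ to be a finite Neumann cosine series. Then $\|D^2\xi\|=\|\Delta\xi\|$, and the left side equals $|\int(\bar W-\omega_a)\Delta\xi|$. These Laplacians are dense among mean-zero functions in $L^2(K)$. Hence $\|[\bar W]-\omega_a\|\preceq\varepsilon$, and (17) finishes the proof. ∎

# E Proof of Theorem 3.5

On $\mathcal G$, decompose
$$u_a=\theta_a+\omega_a+\zeta_a,\qquad\theta_a=\int_Ku_a .$$
Propositions B.1, C.1 and D.1 give $\mathbb E\,\mathbf 1_{\mathcal G}\|\zeta_a\|^2\preceq\varepsilon^2$ and $\operatorname{osc}\theta\le1$. Define
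$$H^2=\sum_aq_a\|\nabla\omega_a\|^2,\qquad\bar\Gamma=\mathbb E\,\mathbf 1_{\mathcal G}\Gamma,\qquad t_i=\operatorname{osc}\zeta(X_i).$$
By Poincaré's inequality, $\|\omega_a\|\lesssim H$.

*Step 1: decoupling.* Replace $(S_1,X_1)$ by an independent copy, giving $\zeta'$ and the event $\mathcal G'$. On $\mathcal G\cap\mathcal G'$, Propositions B.1 and C.1 give $\sup_K|\zeta_a-\zeta_a'|\lesssim M^2$. On this event, therefore,
$$t_1\le t_1':=\mathbf 1_{\mathcal G'}\operatorname{osc}\zeta'(X_1)+CM^2 .$$
The pair $(t_1',X_1)$ is independent of $S_1$, and $\mathbb E(t_1')^2\preceq\varepsilon^2$. Since $t_1$ is bounded on $\mathcal G$, Lemma A.1 yields
$$\mathbb E\,\mathbf 1_{\mathcal G}\,t_1\mathbf 1\{\operatorname{gap}(S_1)\le2t_1\}\preceq\varepsilon^2, \tag{18}$$
$$\mathbb P\big(\mathcal G,\ \operatorname{gap}(S_1)\le\operatorname{osc}\omega(X_1)+t_1\big)\preceq H+\varepsilon .$$
The second bound and Lemma A.3 imply
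$$\mathbb E\,\mathbf 1_{\mathcal G}(\mathrm{mis}+\operatorname{osc}\theta)\preceq\varepsilon+H+\bar\Gamma^{1/2}. \tag{19}$$

*Step 2: the energy inequality.* Since $\mathbb E\mu_a^0=q_a\,dx$, testing (16) with $\omega_a$ gives
$$H^2=-\mathbb E\sum_a\int\omega_a\,d(\mu_a-\mu_a^0). \tag{20}$$
Work on $\mathcal G$. Fix $i$, put $a=a(S_i)$, and evaluate all functions at the $i$th observation. This observation contributes $\frac1n\sum_bw_b(\omega_b-\omega_a)$ to the sum in (20).

We have $u_b-u_a=\gamma_b+\varepsilon\log(w_b/w_a)\ge\gamma_b+\varepsilon\log w_b$, and $w\log(1/w)\le Lw+L/n$ on $[0,1]$. Therefore
$$\sum_bw_b(u_b-u_a)\ge\sum_bw_b\gamma_b-\varepsilon L(1-w_a)-J\varepsilon L/n .$$
Considering separately the cases $\operatorname{gap}(S_i)>2t_i$ and $\operatorname{gap}(S_i)\le2t_i$ gives
$$\sum_bw_b(\zeta_b-\zeta_a)\le\tfrac12\sum_bw_b\gamma_b+t_i\mathbf 1\{\operatorname{gap}(S_i)\le2t_i\}.$$
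Finally, the average over $i$ of $\sum_bw_b(\theta_b-\theta_{a(S_i)})$ equals $\sum_b\theta_b(\hat q_b-\hat p_b)$. Its absolute value is $\lesssim\varepsilon\operatorname{osc}\theta$.

Insert $\omega=u-\theta-\zeta$ and these three bounds into (20). The event $\mathcal G^c$ contributes $O(n^{-10})$. By (18) and (19),
$$H^2+\tfrac12\bar\Gamma\preceq\varepsilon^2+\varepsilon\,\mathbb E\,\mathbf 1_{\mathcal G}(\mathrm{mis}+\operatorname{osc}\theta)\preceq\varepsilon\big(\varepsilon+H+\bar\Gamma^{1/2}\big).$$
Hence $H+\bar\Gamma^{1/2}\preceq\varepsilon$.

*Step 3: conclusion.* By (19) and the decomposition of $u$,
$$\mathbb E\,\mathbf 1_{\mathcal G}\int_K\operatorname{osc}u\preceq\varepsilon .$$
Equation (8) and Proposition B.1 now bound the risk on $\mathcal G$ by $\preceq\varepsilon$. The loss is bounded on $\mathcal G^c$, which completes the proof. ∎

# F A regularity lemma for approximate transport plans

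The proof below follows the excess iteration of [GHO21]. Constants depend only on $k$.

**Lemma F.1.** *Let $\varphi:\mathbb R^k\to\mathbb R$ be convex and differentiable, with $\nabla\varphi(K)\subset K$, and let $\rho>0$. Suppose there are random points $X,Z,x,z\in K$ such that $X$ and $Z$ are uniform on $K$ and, almost surely,*
$$|X-x|\le\rho,\qquad|Z-z|\le\rho,\qquad\varphi(x')\ge\varphi(x)+\langle z,x'-x\rangle-\rho^2\quad\text{for all }x'\in K.$$
*Then $\sup_K|\nabla\varphi-\mathrm{id}|\lesssim\rho\log(2+1/\rho)$.*

*Proof.* The left side is at most $\sqrt k$, so we may assume that $\rho$ is small.

*Step 1: reflection.* Extend $u=\varphi-|\cdot|^2/2$ from $K$ to $\mathbb R^k$ by even reflections, and redefine $\varphi=|\cdot|^2/2+u$. The assumed inequality reads
$$u(x')+\tfrac12|x'-z|^2\ge u(x)+\tfrac12|x-z|^2-\rho^2 .$$
Folding $x'$ into $K$ does not increase its distance to $z$. The inequality therefore holds for all $x'\in\mathbb R^k$.

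The same argument applies with $z=\nabla\varphi(x)$ and no error term. Thus the extension is convex, and each original gradient is one of its subgradients.

Sum the images of the law of $(X,Z)$ under the reflection group. This gives a measure $\Pi$ whose marginals are both Lebesgue measure on $\mathbb R^k$. By [BR65], a $\rho^2$-subgradient pair is within $\rho$, in each coordinate, of the graph of the subdifferential. Hence $\Pi$-a.e. $(X,Z)$ admits $(\tilde x,\tilde z)$ with
$$\tilde z\in\partial\varphi(\tilde x),\qquad|\tilde x-X|\le2\rho,\qquad|\tilde z-Z|\le2\rho. \tag{21}$$
Property (21) and the Lebesgue marginals are preserved by separate translations of $X$ and $Z$, with the corresponding changes to $\varphi$. They are also preserved by dilation, after rescaling $\rho$ and normalizing $\Pi$.

*Step 2: three consequences of (21).* Write $\mathsf D=Z-X$. First,
$$u(Z)-u(X)\ge\tfrac14|\mathsf D|^2-2\rho|\nabla u(X)|-C\rho^2. \tag{22}$$
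Indeed, convexity gives $u(Z)\ge u(\tilde x)+\frac12|\tilde z-\tilde x|^2-\frac12|Z-\tilde z|^2$, as well as $u(\tilde x)\ge u(X)-2\rho|\nabla u(X)|-2\rho^2$.

Second, for a.e. $x$,
$$|\nabla u(x)|^2\lesssim\rho^2+\rho^{-k}\int_{X\in B(x;11\rho)}|\mathsf D|^2\,d\Pi. \tag{23}$$
To see this, let $\mathbf n$ be the direction of $\nabla u(x)$, and consider pairs with $X\in B(x+10\rho\mathbf n;\rho)$. Monotonicity of $\partial\varphi$ gives
$$7\rho|\nabla u(x)|\le13\rho|\tilde z-\tilde x|+169\rho^2 .$$
Square this inequality and average over these pairs.

Third, let $U\Subset U'$ be fixed balls with $|\varphi|\lesssim1$ on $U'$. For small $\rho$,
$$\int_{X\in U}|\mathsf D-\nabla u(X)|\,d\Pi\lesssim\rho. \tag{24}$$
This is an averaged continuity estimate of the kind used in [CDM25]. To prove it, subtract from $\varphi$ its tangent plane at $X$. The resulting convex function is nonnegative, so its supremum on $B(X;3\rho)$ is bounded by a constant times its average on $B(X;6\rho)$. Therefore
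$$|\tilde z-\nabla\varphi(X)|\lesssim\rho^{-1}(\mathcal A\varphi-\varphi)(X),$$
where $\mathcal A$ averages over balls of radius $6\rho$. For a smooth cutoff $\chi\ge\mathbf 1_U$ supported in $U'$, we have $\int\chi(\mathcal A\varphi-\varphi)=\int\varphi(\mathcal A\chi-\chi)\lesssim\rho^2$. This proves (24).

*Step 3: the unit scale.* Normalize $u(0)=0$, so that $u$ is bounded. Integrate (22) under the original law on $K\times K$. The left side vanishes, and (24) gives $\mathbb E|\mathsf D|^2\lesssim\rho\,\mathbb E|\mathsf D|+\rho^2$. Thus $\mathbb E|\mathsf D|^2\lesssim\rho^2$.

Fix $x_0\in K$. By (23) and reflection, $\|\nabla u\|_{L^2(B(x_0;1))}\lesssim\rho$. Define
$$\operatorname{exc}(r)=\inf_{\ell\text{ affine}}\frac1r\Big(\frac1{|B(x_0;r)|}\int_{B(x_0;r)}|u-\ell|^2\Big)^{1/2}.$$
By Poincaré's inequality, $\operatorname{exc}(1)\lesssim\rho$, and a constant $\ell$ achieves this bound.

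*Step 4: passing to a smaller scale.* We claim that there are $\vartheta\in(0,1/16)$ and $\eta>0$ such that
$$\rho/\eta\le\lambda\le\eta r\quad\text{and}\quad\operatorname{exc}(r)\le\lambda\qquad\Longrightarrow\qquad\operatorname{exc}(\vartheta r)\le\lambda. \tag{25}$$
By the invariances in Step 1, we may take $r=1$, $x_0=0$ and optimal affine function $\ell=0$. Write $B_t=B(0;t)$.

Fix $\vartheta$, to be chosen below. If no $\eta$ works, there is a sequence of counterexamples with $\lambda\to0$, $\rho/\lambda\to0$ and $\|u\|_{L^2(B_1)}\lesssim\lambda$.

Along this sequence, the convex functions $\varphi$ converge to $|\cdot|^2/2$ uniformly on $B_{3/4}$. Their subgradients converge uniformly on $B_{2/3}$. The minimizers of $\varphi-\langle\tilde z,\cdot\rangle$ converge to $\tilde z$, uniformly for $\tilde z\in B_{2/3}$. By (21), $\mathsf D\to0$ uniformly over pairs with $X$ or $Z$ in $B_{1/2}$.

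Take $\chi\in C_c^\infty(B_{1/2})$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/4}$. Put $\Xi=\chi(X)^2+\chi(Z)^2$. Equality of the marginals, applied to $\chi^2u$, gives
$$\int\Xi\,(u(Z)-u(X))\,d\Pi=-\int(\chi(Z)^2-\chi(X)^2)(u(Z)+u(X))\,d\Pi .$$
Where $\Xi>0$, both points lie in $B_{3/5}$, and $|\chi(Z)^2-\chi(X)^2|\lesssim\sqrt\Xi\,|\mathsf D|$. By (22), (24) and Cauchy–Schwarz,
$$\int\Xi|\mathsf D|^2\,d\Pi\lesssim(\lambda+\rho)\Big(\int\Xi|\mathsf D|^2\,d\Pi\Big)^{1/2}+\rho^2 .$$
Thus $\int_{X\in B_{1/4}}|\mathsf D|^2\,d\Pi\lesssim\lambda^2$, and (23) gives $\|\nabla u\|_{L^2(B_{1/8})}\lesssim\lambda$.

For $\xi\in C_c^\infty(B_{1/8})$, Taylor's formula and (24) yield
$$0=\int(\xi(Z)-\xi(X))\,d\Pi=\int\langle\nabla\xi,\nabla u\rangle\,dx+O_\xi(\rho+\lambda^2).$$
By Rellich's theorem, a subsequence of $u/\lambda$ converges in $L^2(B_{1/8})$ to a harmonic function with norm $\lesssim1$. The excess of this limit at radius $\vartheta$ is at most $C_k\vartheta$. Choosing $\vartheta$ with $C_k\vartheta\le1/2$ contradicts $\operatorname{exc}(\vartheta)>\lambda$. This proves (25).

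*Step 5: iteration.* Take $\lambda=C\rho$ with $C$ large. Apply (25) at radii $1,\vartheta,\vartheta^2,\dots$ until reaching a radius $r\asymp\lambda$. The slopes of consecutive affine approximations differ by $O(\lambda)$. The last approximation $\ell$ therefore has slope $O(\lambda\log(1/\lambda))$.

On $B(x_0;r)$, the convex function $u-\ell+|\cdot-x_0|^2/2$ has root mean square $O(\lambda^2)$. It is therefore $O(\lambda^2)$ on $B(x_0;r/2)$, and its subgradients at $x_0$ are $O(\lambda)$. Since $x_0\in K$ was arbitrary, the lemma follows. ∎
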